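# Instability and Stabilization of Short-Run Training for Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models are often trained with short Langevin chains that start from noise and stop before they mix. The fixed points of this procedure are known to match moments of the data, but whether training reaches them has remained open. We show that it need not. For every fixed run length, short-run training can fail to learn a one-dimensional Gaussian, although a unique parameter reproduces the data exactly. The mean dynamics approach a periodic orbit, and stochastic training almost surely fails to converge to the data. We then determine which *random* run lengths remove the instability. Training is stable for all energies with Hessian at least $\kappa I$ if and only if the run length has a density $w$ such that $e^{-2\kappa t}w(t)$ is non-increasing. When this condition holds with a margin, projected stochastic training converges in Wasserstein distance at explicit rates, with no mixing assumption.

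## 1. Introduction

An energy-based model is trained by lowering its energy on data and raising it on the model's own samples. Exact samples are rarely available, so a common substitute is a *short run* of Langevin dynamics started from noise (Nijkamp et al., 2019; 2020). The trained short-run sampler is a useful generator even when the Gibbs law of its energy fits the data poorly, and it is a component of several later models (Pang et al., 2020; Xie et al., 2022). Training with non-convergent chains is also known to be fragile (Du & Mordatch, 2019; Grathwohl et al., 2020).

Existing theory for short-run training mainly describes its fixed points. Nijkamp et al. (2019) identify them as moment-matching estimators. Decelle et al. (2021) and Agoritsas et al. (2023) explain why a trained model reproduces the data statistics at the run length used in training, and the latter also analyze the training dynamics of solvable examples. Recent work matches the data at several run lengths at once (*Attractor Modeling*, 2027).

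General convergence theorems concern other algorithms. For persistent chains they rely on ergodicity (Younes, 1999; De Bortoli et al., 2021). For contrastive divergence they use chains that start from the data and contract toward equilibrium (Jiang et al., 2018; Glaser et al., 2024). Domingo-Enrich et al. (2021) study random restarts from the data. The closest negative result is that of Sutskever & Tieleman (2010), who make contrastive divergence cycle by adding a specially constructed regularizer. We treat chains started from noise, without regularization. Like Mescheder et al. (2018) for GANs, we begin with a minimal model in which training fails.

**Setting.** Let $p_{\rm data}$ be a distribution on $\mathbb R^d$, and consider energies $U_\theta=U_0+\langle\theta,\phi\rangle$ with features $\phi:\mathbb R^d\to\mathbb R^k$. The sampler follows
$$
dX_t=-\nabla U_\theta(X_t)\,dt+\sqrt2\,\sigma\,dB_t,\qquad X_0\sim p_{\rm init},\tag{1}
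$$
up to an independent *run length* $\tau$. Its output law is $q_\theta:=\mathrm{Law}(X_\tau)$. Training round $n$ uses two fresh, independent draws:

- a synthetic sample $X^{(n)}\sim q_{\theta_n}$, and
- a data sample $Y^{(n)}\sim p_{\rm data}$.

The update is
$$
\theta_{n+1}=\theta_n+\gamma_n g_n,\qquad g_n=\phi(X^{(n)})-\phi(Y^{(n)}),\tag{2}
$$
where $g_n$ may also be averaged over a batch of fixed size. We address the following question:

> *If some parameter makes the short-run sampler reproduce the data, does training find it, and how does the answer depend on the law of the run length?*

**Learning target.** The mean update is
$$
F(\theta):=\mathbb E_{q_\theta}\phi-\mathbb E_{p_{\rm data}}\phi .\tag{3}
$$
For an exact sampler, $F$ is the gradient of a concave log-likelihood. For a short-run sampler it is generally not a gradient. Its zeros still match the feature means of the data, but they need not attract the iterates.

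**Main contributions.**

1. *Fixed-length runs can be unstable.* For every run length, we exhibit a Gaussian problem whose unique fixed point reproduces the data and is repelling. All other trajectories of the mean dynamics approach periodic orbits (Theorem 3.3). At low noise, every non-constant smooth energy with bounded Hessian has an unstable direction (Theorem 3.4).

2. *An exact criterion for stability.* For every $\kappa\in\mathbb R$, Theorem 4.2 shows that
$$
\underbrace{\langle\theta-\theta',F(\theta)-F(\theta')\rangle\le0}_{\text{in all models, for energies of curvature }\ge\kappa}
\quad\Longleftrightarrow\quad
\underbrace{e^{-2\kappa t}w(t)\text{ is non-increasing}}_{w\text{ the density of the run length}} .
$$
If the condition fails, some one-parameter quadratic model has a repelling fixed point.

3. *Convergence without mixing.* If the curvature exceeds $\kappa$ by a margin $c>0$, the projected version of (2) has average squared Wasserstein error $O(1/(c\sqrt N))$ after $N$ rounds. For identifiable features, the last iterate has error $O(1/N)$. Theorem 4.3 gives explicit constants and also covers the Euler discretization.

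To our knowledge, this is the first characterization of the run-length laws for which short-run training is stable. It is a worst-case statement over a curvature class, so a particular model may train well with a law that violates it.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $W_2$ for the quadratic Wasserstein distance, and $DF$ for the Jacobian of $F$. For $u\in\mathbb R^k$, let $f_u:=\langle u,\phi\rangle$. The symbol $w$ denotes both the law of $\tau$ and its density when one exists.

## 2. Background and Model Assumptions

**The sampler.** The law $w$ is carried by $(0,T]$ for some finite $T$. A *fixed-length* run has $\tau=T$. The noise level $\sigma\ge0$ is arbitrary unless specified. When $\sigma=1$ and $e^{-U_\theta}$ is integrable, the invariant law of (1) is the Gibbs law $\pi_\theta\propto e^{-U_\theta}$. Implementations often use much less noise (Nijkamp et al., 2020).

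**Stability.** The *mean dynamics* are $\dot\theta=F(\theta)$. A zero $\theta^\star$ of $F$ is *repelling* if every eigenvalue of $DF(\theta^\star)$ has positive real part. We call $F$ *dissipative* on a set if
$$
\langle\theta-\theta',F(\theta)-F(\theta')\rangle\le0
$$
for all $\theta,\theta'$ in that set. The distance between two solutions of the mean dynamics then cannot grow while they stay there. The sets we use are the convex sets
$$
\Theta_\kappa:=\{\theta:\nabla^2U_\theta(x)\succeq\kappa I\text{ for all }x\}.
$$
Negative values of $\kappa$ allow non-convex energies.

**Model assumptions.** The following is in force throughout.

**(A1) Regularity.** The functions $U_0,\phi_1,\dots,\phi_k$ are $C^2$ with bounded Hessians. The laws $p_{\rm init}$ and $p_{\rm data}$ have moments of all orders.

## 3. Instability of Fixed-Length Runs

**Key technical idea.** A change in the energy perturbs the drift along the whole trajectory, whereas training measures its effect only at the endpoint. For a direction $u$, define $V$ by
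$$
\dot V_t=\nabla f_u(X_t)-\nabla^2U_\theta(X_t)V_t,\qquad V_0=0.\tag{4}
$$

**Lemma 3.1 (Endpoint response).** *With $X_0$ and $B$ held fixed, the derivative of $X_t$ with respect to $\theta$ in direction $u$ is $-V_t$. The field $F$ is $C^1$, and*
$$
R_\theta(u):=-\langle u,DF(\theta)u\rangle=\mathbb E\big[\nabla f_u(X_\tau)\cdot V_\tau\big].\tag{5}
$$

This is the usual pathwise sensitivity formula; see Appendix A. Training relies on $R_\theta(u)\ge0$: adding $f_u$ to the energy should lower the mean of $f_u$ under the sampler. But $V_\tau$ accumulates gradients of $f_u$ from earlier positions, and these may point against the gradient at the endpoint.

Sampling noise does not restore convergence to a repelling point.

**Proposition 3.2 (Repelling points are avoided).** *Let $\theta^\star$ be a repelling zero of $F$, and suppose $\phi$ is not $p_{\rm data}$-almost surely constant. For every $\theta_0$, every batch size and every bounded deterministic sequence $\gamma_n>0$, the iteration (2) satisfies $\mathbb P(\theta_n\to\theta^\star)=0$.*

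Results of this kind go back to Pemantle (1990). Appendix B adapts his two-stage argument to our step sizes and unbounded noise.

### 3.1 Failure to Learn a Gaussian

Take $d=1$, $\sigma=1$, $\tau=T$, and the Gaussian family in natural parameters:
$$
U_\theta(x)=\tfrac12ax^2-bx,\quad\theta=(a,b),\qquad p_{\rm init}=\mathcal N(-\ell,1),\qquad p_{\rm data}=\mathcal N(1,1).\tag{6}
$$
Define
$$
\delta:=\frac{\ell+1}{e^T-1},\qquad \delta_T:=\frac{5-4e^{-T}-e^{-2T}}{2(T-1+e^{-T})}.
$$

**Theorem 3.3 (Periodic training dynamics).** *For every $T>0$ and every $\ell$ with $\delta>\delta_T$, the following hold in model (6).*

*(i) The only zero of $F$ is $\theta^\star=(1,1+\delta)$. It satisfies $q_{\theta^\star}=p_{\rm data}$ and is repelling.*

*(ii) Every other solution of the mean dynamics is bounded in forward time, and its limit set is a non-constant periodic orbit.*

*(iii) For every $\theta_0$, batch size and bounded deterministic sequence $\gamma_n>0$, the probability that $q_{\theta_n}$ converges weakly to $p_{\rm data}$ is zero.*

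The proof is given in Appendix C.1. For $T=1$, the value $\ell=7$ suffices.

The failure can occur when the sampler has almost mixed. For $T>1$, choose $\ell$ so that $\delta=3/(T-1)$, which exceeds $\delta_T$. Since $\pi_{\theta^\star}=\mathcal N(1+\delta,1)$,
$$
\mathrm{KL}(q_{\theta^\star}\,\|\,\pi_{\theta^\star})=\frac{9}{2(T-1)^2}.
$$
Here $\ell$ grows exponentially with $T$. Thus no positive tolerance on the sampling error at the fixed point can by itself guarantee stability.

### 3.2 Unstable Directions at Low Noise

The next result requires neither a Gaussian energy nor a distant initialization.

**Theorem 3.4 (Unstable directions).** *Let $U_0$ be any non-constant $C^\infty$ energy with bounded Hessian, let $p_{\rm init}$ have a smooth positive density, and let $\tau=T$. There exist $f\in C_c^\infty(\mathbb R^d)$ and $\sigma_0>0$ with the following property. For every $\sigma\in[0,\sigma_0]$, the point $\theta=0$ is repelling in the one-parameter model $U_0+\theta f$ with $p_{\rm data}=q_0$.*

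The proof is given in Appendix C.2. In such a model, $F(\theta)$ has the sign of $\theta$ near zero. Any update that adds a non-negative combination of current and past values of $F$ therefore moves away from the solution when started nearby. In particular, momentum and positive preconditioning do not repair the mean update.

## 4. Stability Under Random Run Lengths

### 4.1 Two-Sided Characterization

Taking the inner product of (4) with $V_t$ gives
$$
\nabla f_u(X_t)\cdot V_t=\tfrac12\,\frac{d}{dt}|V_t|^2+V_t\cdot\nabla^2U_\theta(X_t)V_t.\tag{7}
$$
This is the classical energy identity behind monotone evolution equations and passivity (Brezis, 1973; Willems, 1972). At a fixed time, the derivative on the right can have either sign. Averaging over the run length lets us integrate it by parts.

**Definition 4.1 (Admissible run length).** The law $w$ is *$\kappa$-admissible* if it has a density for which $t\mapsto e^{-2\kappa t}w(t)$ is non-increasing on $(0,\infty)$.

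**Theorem 4.2 (Exact stability criterion).** *Fix $\sigma\ge0$, $\kappa\in\mathbb R$ and a law $w$ on $(0,T]$. The following are equivalent.*

*(i) The law $w$ is $\kappa$-admissible.*

*(ii) In every model satisfying (A1), in every dimension, $F$ is dissipative on $\Theta_\kappa$.*

*(iii) The point $\theta=0$ is not repelling in any one-parameter model, in any dimension, with quadratic $U_0$ and $\phi$, $\nabla^2U_0\succ\kappa I$, $p_{\rm init}=\mathcal N(0,I)$ and $p_{\rm data}=q_0$.*

The proof is given in Appendix D. For necessity, we add Gaussian coordinates whose means act as clocks. A single quadratic feature can then produce any desired time profile for $V$, up to a small error.

**Discussion of the criterion.**

- *Fixed lengths and burn-in.* A law with an atom is inadmissible for every $\kappa$. So is a law that gives no mass to an initial interval. Discarding a burn-in period therefore rules out a general stability guarantee, even for strongly convex energies.

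- *Convex energies.* For $\kappa=0$, the stable laws are exactly those with non-increasing densities. The uniform law qualifies, and its mean update is that of averaging the features over the whole trajectory.

- *Strongly convex energies.* Suppose $\sigma=1$ and $\nabla^2U_\theta\succeq2\kappa I$ with $\kappa>0$. The law $w(t)\propto e^{2\kappa t}$ on $(0,T]$ is $\kappa$-admissible, and synchronous coupling gives
$$
W_2^2(q_\theta,\pi_\theta)\le\mathbb E[e^{-4\kappa\tau}]\,W_2^2(p_{\rm init},\pi_\theta)=e^{-2\kappa T}\,W_2^2(p_{\rm init},\pi_\theta).
$$
This equals the bound for a fixed run of length $T/2$.

- *Non-convex energies.* For $\kappa<0$, an exponential law of rate $\alpha$ conditioned on $(0,T]$ is admissible exactly when $\alpha\ge2|\kappa|$. Such laws idealize the ages of chains in a buffer with random restarts from noise (Du & Mordatch, 2019). Every admissible law has a non-increasing density relative to the exponential law of rate $2|\kappa|$, and hence $\mathbb E\tau\le1/(2|\kappa|)$.

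### 4.2 Convergence Without Mixing

We now also allow the Euler scheme
$$
X_{j+1}=X_j-h\nabla U_\theta(X_j)+\sigma\sqrt{2h}\,\xi_j,\qquad \xi_j\overset{\rm iid}{\sim}\mathcal N(0,I).
$$
In this case $\tau$ is a bounded number of steps, with $w_j=\mathbb P(\tau=j)$ for $j\ge0$, and $V$ is the Euler discretization of (4). We write $h=0$ for the diffusion.

**(A2) Curvature margin.** The set $\Theta\subseteq\Theta_{\kappa+c}$ is compact and convex with diameter $D$, where $c>0$. If $h=0$, then $w$ is $\kappa$-admissible. If $h>0$, then $\nabla^2U_\theta\preceq I/(2h)$ for $\theta\in\Theta$, and
$$
w_{j-1}\ge\big(1-2h\kappa+2h^2(\kappa+c)^2\big)\,w_j\qquad(j\ge1).
$$

Starting from $\theta_0\in\Theta$, we run $\theta_{n+1}=\Pi_\Theta(\theta_n+\gamma_ng_n)$, where $\Pi_\Theta$ is Euclidean projection. A *projected fixed point* is a point $\theta^\star\in\Theta$ such that
$$
\langle\theta-\theta^\star,F(\theta^\star)\rangle\le0\qquad\text{for all }\theta\in\Theta.\tag{8}
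$$
One exists by Brouwer's theorem applied to $\theta\mapsto\Pi_\Theta(\theta+F(\theta))$. Any $\theta^\star\in\Theta$ with $q_{\theta^\star}=p_{\rm data}$ is such a point.

With extrema taken over $\theta\in\Theta$ and $|u|=1$, and with $g$ the random update at $\theta$, define
$$
S^2=\sup\mathbb E|g|^2,\quad G^2=\sup\mathbb E|\nabla f_u(X_\tau)|^2,\quad \mu_-=\inf\mathbb E|V_\tau|^2,\quad\mu_+=\sup\mathbb E|V_\tau|^2 .
$$
These are finite under (A1).

**Theorem 4.3 (Convergence rates).** *Assume (A1)–(A2), and let $\theta^\star$ be a projected fixed point.*

*(i) With $\gamma_n=D/(S\sqrt N)$,*
$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\,W_2^2(q_{\theta_n},q_{\theta^\star})\le\frac1c\Big(\frac{DS}{\sqrt N}+hG^2D^2\Big).
$$

*(ii) If $\lambda:=c\mu_--hG^2>0$ and $\gamma_n=1/(\lambda(n+1))$, then for $N\ge1$,*
$$
\mathbb E\,W_2^2(q_{\theta_N},q_{\theta^\star})\le\mu_+\,\mathbb E|\theta_N-\theta^\star|^2\le\frac{\mu_+S^2}{\lambda^2N}.
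$$
*For $h=0$, we have $\lambda>0$ whenever $p_{\rm init}$ has full support and $f_u$ is non-constant for every $u\ne0$.*

*(iii) Without any realizability assumption,*
$$
W_2(q_{\theta^\star},p_{\rm data})\le\inf_{\theta\in\Theta}\bigg\{W_2(q_\theta,p_{\rm data})+\sqrt{\frac{D|F(\theta)|+hG^2D^2}{c}}\bigg\}.
$$

The proof is given in Appendix E. It strengthens dissipativity to a bound involving $W_2^2$ and then applies the standard stochastic approximation recursion (Nemirovski et al., 2009). No spectral gap or distance to equilibrium enters the bounds.

## 5. Conclusion and Future Work

A short-run sampler may represent the data exactly while training fails to find the representing parameter. For overdamped Langevin dynamics, the run-length laws that exclude this instability over a curvature class are exactly the admissible ones. With a curvature margin, they also give finite-sample convergence.

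Our convergence results require energies that are linear in their parameters. Changing the run-length law also changes the family $\{q_\theta\}$, and for strongly non-convex energies the admissible runs are short. Quantifying the resulting loss of expressiveness is a natural next step. Further questions are whether another update rule can train fixed-length samplers with a global guarantee, and what replaces admissibility for underdamped or Metropolis-adjusted chains.

## A. Proof of the Response Formula (Lemma 3.1)

Fix $X_0$ and the path $B$. The process $X_t-\sqrt2\sigma B_t$ solves an ordinary differential equation. Its right side is continuous in time, $C^1$ in the state and in $\theta$, and globally Lipschitz in the state. The solution is therefore $C^1$ in $\theta$, and the variational equation shows that its derivative in direction $u$ is $-V$.

For $\theta$ in a bounded set and $|u|\le1$, Grönwall's inequality gives
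$$
\sup_{t\le T}\big(|X_t|+|V_t|\big)\le C\,\Xi,\qquad \Xi:=1+|X_0|+\sup_{t\le T}|B_t|.\tag{9}
$$
The variable $\Xi$ has moments of all orders, and $|D\phi(X_\tau)V_\tau|\le C'\Xi^2$. By dominated convergence, $F$ is $C^1$ with $DF(\theta)u=-\mathbb E[D\phi(X_\tau)V_\tau]$. This proves (5). It also follows that $\mathbb E|V_\tau|^2$ is continuous in $(\theta,u)$ and that all moments of $g$ are locally bounded in $\theta$.

For the Euler scheme, the chain rule gives the same conclusions with
$$
V_{j+1}=V_j+h\big(\nabla f_u(X_j)-\nabla^2U_\theta(X_j)V_j\big),\qquad V_0=0.\tag{10}
$$
∎

## B. Proof of Proposition 3.2

*Step 1: Reduction to an escape estimate.* Let $A=DF(\theta^\star)$ and $P=\int_0^\infty e^{-tA^\top}e^{-tA}dt$. Then $P\succ0$ and $A^\top P+PA=I$. In this appendix, norms and inner products are those induced by $P$. Since $F$ is $C^1$, there is $r>0$ such that
$$
\langle\theta-\theta^\star,F(\theta)\rangle>0\qquad\text{whenever }0<|\theta-\theta^\star|\le r.\tag{11}
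$$
Write $e_j=\theta_j-\theta^\star$. Let $\mathcal F_j$ be the history before round $j$, with conditional expectation $\mathbb E_j$. There are constants $s,C>0$ such that, on $\{|e_j|\le r\}$,
$$
\mathbb E_j|g_j|^2\ge s^2,\qquad \mathbb E_j|g_j|^4\le C^2.
$$
The lower bound comes from the variance of the independent data term, and the upper bound from (9).

The event $\{\theta_j\to\theta^\star\}$ is the increasing union of the events
$$
E_n=\{e_j\to0,\text{ and }|e_j|\le r\text{ for all }j\ge n\}.
$$
It suffices to find $p>0$ with $\mathbb P(E_n\mid\mathcal F_n)\le1-p$ for every $n$. Indeed, then $\mathbb P(E_m\mid\mathcal F_n)\le1-p$ for $n\ge m$, and Lévy's zero–one law gives $\mathbb P(E_m)=0$.

Fix $n$, condition on $\mathcal F_n$, and assume $|e_n|\le r$. Let $\rho$ be the first $j\ge n$ with $|e_j|>r$. For $n\le j<\rho$, (11) gives $\mathbb E_j|e_{j+1}|^2\ge|e_j|^2+s^2\gamma_j^2$. Hence, for any stopping time $n\le\eta\le\rho$ and any $N\ge n$,
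$$
s^2\,\mathbb E\sum_{n\le j<\eta\wedge N}\gamma_j^2\le\mathbb E|e_{\eta\wedge N}|^2.\tag{12}
$$

*Step 2: The case $\sum_j\gamma_j^2=\infty$.* Let $\bar\gamma=\sup_j\gamma_j$ and $\Lambda=4C^2/s^2$. Since $|g|^2\le\Lambda+|g|^4/\Lambda$,
$$
|e_{\rho\wedge N}|^2\le2r^2+2\bar\gamma^2\Lambda+\frac2\Lambda\sum_{n\le j<\rho\wedge N}\gamma_j^2|g_j|^4.
$$
The last term has expectation at most half the left side of (12) with $\eta=\rho$. Thus $\mathbb E\sum_{n\le j<\rho}\gamma_j^2<\infty$. So $\rho<\infty$ almost surely, and $E_n$ fails.

*Step 3: The case $\sum_j\gamma_j^2<\infty$, reaching the noise scale.* Put $\alpha_j=\sum_{i\ge j}\gamma_i^2>0$. Let $\eta$ be the first $j\ge n$ with $|e_j|>r$ or $|e_j|^2\ge8C\alpha_j$. We claim that
$$
\mathbb P(\eta<\infty)\ge p_1:=(1+23C/s^2)^{-2}.
$$
This is clear if $\eta=n$. Otherwise, on $\{\eta=j+1\}$ we have $|e_\eta|^4\le8(8C\alpha_n)^2+8\gamma_j^4|g_j|^4$. Since $\sum_{j\ge n}\gamma_j^4\le\alpha_n^2$,
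$$
\mathbb E[|e_\eta|^4;\ \eta<\infty]\le520\,C^2\alpha_n^2.
$$
On $\{\eta>N\}$ we have $|e_N|^2\le8C\alpha_N$, which tends to zero. Letting $N\to\infty$ in (12) and using Cauchy–Schwarz,
$$
s^2\alpha_n\,\mathbb P(\eta=\infty)\le23\,C\alpha_n\,\mathbb P(\eta<\infty)^{1/2}.
$$
The claim follows.

*Step 4: Staying away.* Condition on $\mathcal F_\eta$ with $\eta<\infty$. If $\eta=\rho$, then $E_n$ fails. Otherwise, for $\eta\le j<\rho$, Jensen's inequality and (11) give
$$
\mathbb E_j|e_{j+1}|\ge|e_j+\gamma_jF(\theta_j)|\ge|e_j|.
$$
The conditional variance of $|e_{j+1}|$ is at most $C\gamma_j^2$. Therefore $|e_{j\wedge\rho}|\ge|e_\eta|+M_j$ for $j\ge\eta$, where $M$ is a martingale with $M_\eta=0$ and $\mathbb EM_j^2\le C\alpha_\eta$. By the maximal inequality,
$$
\mathbb P\Big(\sup_j|M_j|\ge\tfrac12|e_\eta|\Big)\le\frac{4C\alpha_\eta}{|e_\eta|^2}\le\frac12 .
$$
On the complementary event, either $\rho<\infty$ or $|e_j|\ge|e_\eta|/2>0$ for all $j\ge\eta$. In both cases $E_n$ fails, so we may take $p=p_1/2$. ∎

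## C. Proofs for Fixed-Length Runs

### C.1 Proof of Theorem 3.3

*Step 1: The fixed point.* Let $K(a)=\int_0^Te^{-at}dt$. Solving (1) gives $q_\theta=\mathcal N(m,v)$, where
$$
m=bK(a)-\ell e^{-aT},\qquad v=e^{-2aT}+2\int_0^Te^{-2at}dt.
$$
The function $v(a)$ decreases strictly from $\infty$ to $0$, and $K>0$. Hence $\theta\mapsto(m,v)$ is a homeomorphism of $\mathbb R^2$ onto $\mathbb R\times(0,\infty)$.

The features are $\phi(x)=(x^2/2,-x)$, so
$$
F(\theta)=\Big(\frac{m^2+v-2}{2},\ 1-m\Big).
$$
This vanishes exactly when $m=v=1$. Since $v(1)=1$, the unique zero is $\theta^\star=(1,1+\delta)$.

*Step 2: Repulsion.* At $\theta^\star$ we have $K=1-e^{-T}$, and differentiation gives
$$
v'=-(1-e^{-2T}),\qquad \partial_bm=K,\qquad\partial_am=\delta T-(1+\delta)K.
$$
Therefore
$$
DF(\theta^\star)=\begin{pmatrix}\partial_am+v'/2&K\\-\partial_am&-K\end{pmatrix}.
$$
Its determinant is $-Kv'/2>0$. Its trace is
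$$
\delta(T-K)-2K-\tfrac12(1-e^{-2T})=(T-1+e^{-T})(\delta-\delta_T)>0.
$$
Both eigenvalues have positive real part, which proves (i).

*Step 3: Boundedness.* Put $r=1/K(a)$ and $z=re^{-aT}$. Both are positive, with $r-z=a$ and $b=rm+\ell z$. Consequently,
$$
\begin{aligned}
\langle\theta,F(\theta)\rangle
&=-\frac{r+z}{2}\,m^2+(r-\ell z)m+\ell z-a+\frac{av}2\\
&\le\frac{(r-\ell z)^2}{2(r+z)}+\ell z-a+\frac{av}2.
\end{aligned}
$$
As $a\to+\infty$, we have $z\to0$ and $av\to1$, so the upper bound is $-a/2+O(1)$. As $a\to-\infty$, its first three terms are $O(|a|)$, whereas $av\le-|a|e^{2|a|T}$. For $a$ in a compact interval, $|b|\to\infty$ forces $|m|\to\infty$ uniformly, and the first line tends to $-\infty$.

Thus $\langle\theta,F(\theta)\rangle<0$ outside a ball, and every forward trajectory is bounded.

*Step 4: Conclusion.* By (11), a trajectory that does not start at $\theta^\star$ stays at a positive distance from it. Its limit set is therefore non-empty, compact and free of zeros of $F$. The Poincaré–Bendixson theorem states that such a limit set of a planar $C^1$ vector field is a periodic orbit (Teschl, 2012, Section 7.3). This proves (ii).

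By Step 1, $q_{\theta_n}\to p_{\rm data}$ weakly if and only if $\theta_n\to\theta^\star$. Proposition 3.2 then gives (iii). ∎

### C.2 Proof of Theorem 3.4

Write $U=U_0$. By Lemma 3.1, it suffices to find $f$ with $R:=\mathbb E[\nabla f(X_T)\cdot V_T]<0$.

*Step 1: An oscillating feature.* First let $\sigma=0$, so that $X_t=\Phi_t(X_0)$, where $\Phi$ is the smooth flow of $-\nabla U$. Then
$$
V_T=\int_0^TJ_t\nabla f(X_t)\,dt,\qquad J_t:=D\Phi_{T-t}(X_t).
$$
Choose a point where $\nabla U\ne0$. The energy decreases strictly along its trajectory. Hence there is a small open ball $O_0$ around it, with $\nabla U\ne0$ on its closure, such that $O_0$, $O_1=\Phi_T(O_0)$ and $O_2=\Phi_{2T}(O_0)$ have disjoint closures.

Fix a non-zero real function $\chi\in C_c^\infty(O_0)$. Define a phase and an amplitude by
$$
(\psi,A)=(U,\chi)\ \text{ on }O_0,\qquad(\psi,A)=(U\circ\Phi_{-T},\ i\,\chi\circ\Phi_{-T})\ \text{ on }O_1.
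$$
Set $f=\omega^{-1}\operatorname{Re}(Ae^{i\omega\psi})$ on $O_0\cup O_1$, and $f=0$ elsewhere.

The derivative of the phase along the flow is $\dot\psi=-\nabla U\cdot\nabla\psi$. It equals $-|\nabla U|^2$ on $O_0$ and $-|\nabla U|^2\circ\Phi_{-T}$ on $O_1$, so it is bounded away from zero. Put $z=\nabla\psi/\dot\psi$.

*Step 2: Only the two ends of the path contribute.* Let $b(t,X_0)$ be smooth, independent of $\omega$, and zero unless $X_t\in\operatorname{supp}A$. Two integrations by parts in $t$ give
$$
\int_0^Tb\,e^{i\omega\psi(X_t)}dt=\frac1{i\omega}\bigg[\frac{b\,e^{i\omega\psi(X_t)}}{\dot\psi(X_t)}\bigg]_0^T+O(\omega^{-2}).
$$
The error is uniform in $X_0$, because only a compact set of initial points contributes. Apply this to both terms of
$$
\nabla f=\operatorname{Re}(iAe^{i\omega\psi})\nabla\psi+\omega^{-1}\operatorname{Re}(e^{i\omega\psi}\nabla A).
$$
The result is $V_T=(fz)(X_T)-J_0\,(fz)(X_0)+O(\omega^{-2})$. Since $\nabla f=O(1)$,
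$$
R=\tfrac12\,\mathbb E\big[(\nabla(f^2)\cdot z)(X_T)\big]-\mathbb E\big[(\nabla(f\circ\Phi_T)\cdot fz)(X_0)\big]+O(\omega^{-2}).
$$

*Step 3: The sign.* The variable $X_T$ has a smooth density $p_T$. The first term is therefore $-\frac12\int f^2\operatorname{div}(zp_T)=O(\omega^{-2})$.

The second term receives contributions only from $X_0\in O_0$, because $f$ vanishes on $O_2$. On $O_0$,
$$
f=\frac{\chi\cos(\omega U)}\omega,\qquad f\circ\Phi_T=-\frac{\chi\sin(\omega U)}\omega,\qquad z=-\frac{\nabla U}{|\nabla U|^2}.
$$
It follows that
$$
R=-\frac1\omega\,\mathbb E\big[(\chi^2\cos^2(\omega U))(X_0)\big]+O(\omega^{-2})=-\frac{\mathbb E\,\chi(X_0)^2}{2\omega}+O(\omega^{-2}).
$$
The last equality uses one integration by parts in space for the term containing $\cos(2\omega U)$. Fix $\omega$ large enough that $R<0$.

*Step 4: Positive noise.* As $\sigma\to0$, Grönwall's inequality shows that $X$, and then $V$, converge almost surely and uniformly on $[0,T]$ to their noiseless versions. Both $\nabla f$ and $V$ are bounded by deterministic constants. By dominated convergence, $R<0$ for all sufficiently small $\sigma$. ∎

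## D. Proof of the Stability Criterion (Theorem 4.2)

*Step 1: (i) implies (ii).* Write $w(t)=e^{2\kappa t}\varrho(t)$, where $\varrho$ is non-increasing, integrable and zero after $T$. For $r>0$, the set $\{\varrho>r\}$ is an interval with endpoints $0$ and $t_r\in[0,T]$.

The function $H(t)=e^{2\kappa t}|V_t|^2$ is $C^1$ and non-negative, with $H(0)=0$. Fubini's theorem gives
$$
\int_0^T\Big(\tfrac12\tfrac d{dt}|V_t|^2+\kappa|V_t|^2\Big)w(t)\,dt=\frac12\int_0^T\varrho(t)H'(t)\,dt=\frac12\int_0^\infty H(t_r)\,dr\ge0.
$$
Together with (5), (7) and the independence of $\tau$, this yields
$$
R_\theta(u)\ge\mathbb E\big[V_\tau\cdot(\nabla^2U_\theta(X_\tau)-\kappa I)V_\tau\big].\tag{13}
$$
Thus $R_\theta(u)\ge0$ on $\Theta_\kappa$. Integrating along the segment from $\theta'$ to $\theta$, with $u=\theta-\theta'$, proves (ii).

*Step 2: (ii) implies (iii).* In a model as in (iii), the set $\Theta_\kappa$ contains a neighborhood of $0$. Dissipativity gives $F'(0)\le0$.

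It remains to show that (iii) fails when $w$ is not $\kappa$-admissible.

*Step 3: A time profile with negative response.* Let $\tilde w(dt)=e^{-2\kappa t}w(dt)$. Suppose that $\int\zeta'\,d\tilde w\ge0$ for every non-negative $\zeta\in C_c^\infty(0,\infty)$. Then the distributional derivative of $\tilde w$ is non-positive, so $\tilde w$ has a non-increasing density, contrary to assumption. Hence some such $\zeta$ satisfies $\int\zeta'\,d\tilde w<0$.

Choose $\chi\in C_c^\infty(0,\infty)$ equal to $1$ on the support of $\zeta$, and set $y=e^{-\kappa t}\chi\sqrt{\zeta+\varepsilon}$. This function is smooth and vanishes near $0$. For small $\varepsilon>0$,
$$
\int y\,(y'+\kappa y)\,dw=\frac12\int(\zeta+\varepsilon\chi^2)'\,d\tilde w<0.
$$
By continuity, there is $a>\kappa$ with $\int y(y'+ay)\,dw<0$. For $g\in C[0,T]$, define
$$
\mathcal B(g):=\int g(t)\int_0^te^{-a(t-s)}g(s)\,ds\ w(dt).
$$
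The function $g_*=y'+ay$ satisfies $g_*(0)=0$ and $\int_0^te^{-a(t-s)}g_*(s)\,ds=y(t)$. Thus $\mathcal B(g_*)<0$.

Let $\beta=\max(a,1)$. By the Weierstrass theorem, $g_*$ is a uniform limit on $[0,T]$ of polynomials in $e^{-\beta t}$. Since $g_*(0)=0$, these can be taken to vanish at $t=0$. As $\mathcal B$ is continuous in the uniform norm, there is a function
$$
g(t)=\sum_{j=1}^nc_j(1-e^{-j\beta t})\qquad\text{with}\qquad\mathcal B(g)<0.
$$

*Step 4: Realizing the profile.* On $\mathbb R^{n+1}$, with coordinates $(x_0,\dots,x_n)$ and $p_{\rm init}=\mathcal N(0,I)$, take
$$
U_0(x)=\frac a2x_0^2+\sum_{j=1}^n\frac{j\beta}2(x_j-\ell)^2,\qquad\phi(x)=\frac{x_0}{\ell}\sum_{j=1}^nc_jx_j.
$$
The Hessian $Q=\operatorname{diag}(a,\beta,\dots,n\beta)$ of $U_0$ satisfies $Q\succ\kappa I$. At $\theta=0$,
$$
X_t=\ell\,\big(0,\ 1-e^{-\beta t},\dots,1-e^{-n\beta t}\big)+Z_t,
$$
where $Z$ is a centered Gaussian process that does not depend on $\ell$. Therefore
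$$
\nabla\phi(X_t)=g(t)\,e_0+\ell^{-1}LZ_t,
$$
where $e_0$ is the first basis vector and $L$ is a fixed matrix.

Since $V_t=\int_0^te^{-Q(t-s)}\nabla\phi(X_s)\,ds$ and $\mathbb E\sup_{t\le T}|Z_t|^2<\infty$, formula (5) gives
$$
F'(0)=-\mathcal B(g)+O(\ell^{-1}).
$$
This is positive for large $\ell$. With $p_{\rm data}=q_0$ we also have $F(0)=0$, so $\theta=0$ is repelling. ∎

**Remark.** When $a\le0$, the energy in Step 4 is not normalizable. To make it so, add a convex $C^2$ function of $x_0$ that vanishes on $[-M,M]$ and whose second derivative is at most $|a|+1$, with equality far out. The curvature bound is preserved. By (9) and dominated convergence, $F'(0)$ remains positive for large $M$.

## E. Proof of Theorem 4.3

*Step 1: A lower bound on the response.* We claim that, for $\theta\in\Theta$,
$$
R_\theta(u)\ge c\,\mathbb E|V_\tau|^2-hG^2|u|^2.\tag{14}
$$
For $h=0$, this follows from (13).

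For $h>0$, write $b_j=\nabla f_u(X_j)$ and $Q_j=\nabla^2U_\theta(X_j)$. Expanding (10) and using $|b_j-Q_jV_j|^2\le2|b_j|^2+2|Q_jV_j|^2$ gives
$$
|V_{j+1}|^2\le V_j\cdot(I-2hQ_j+2h^2Q_j^2)V_j+2h\,b_j\cdot V_j+2h^2|b_j|^2.
$$
The function $x\mapsto1-2hx+2h^2x^2$ is decreasing for $x\le1/(2h)$. By (A2), the first term on the right is at most $\rho|V_j|^2$, where $\rho=1-2h(\kappa+c)+2h^2(\kappa+c)^2$. Multiply by $w_j/(2h)$, sum over $j$, and use $V_0=0$:
$$
\sum_{j\ge0}w_j\,b_j\cdot V_j\ge\sum_{j\ge1}\frac{w_{j-1}-\rho w_j}{2h}|V_j|^2-h\sum_{j\ge0}w_j|b_j|^2.
$$
Assumption (A2) states that $w_{j-1}-\rho w_j\ge2hc\,w_j$. Taking expectations proves (14).

*Step 2: From the response to Wasserstein distance.* For $\theta,\theta'\in\Theta$, put $u=\theta-\theta'$. Let $V^{(s)}$ be the process $V$ in direction $u$ at the parameter $\theta'+su$, and define
$$
\mathcal E:=\int_0^1\mathbb E|V_\tau^{(s)}|^2\,ds.
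$$
Couple the samplers through the same $X_0$, noise and run length. Their outputs at $\theta$ and $\theta'$ differ by $-\int_0^1V^{(s)}_\tau ds$. By Jensen's inequality and the definitions of $\mu_\pm$,
$$
W_2^2(q_\theta,q_{\theta'})\le\mathcal E,\qquad\mu_-|u|^2\le\mathcal E\le\mu_+|u|^2.\tag{15}
$$
Integrating (14) along the segment gives
$$
\langle\theta-\theta',F(\theta)-F(\theta')\rangle\le-c\,\mathcal E+hG^2|\theta-\theta'|^2.\tag{16}
$$

*Step 3: Proof of (i).* Let $a_n=\mathbb E|\theta_n-\theta^\star|^2$. The projection is non-expansive, and $g_n$ has conditional mean $F(\theta_n)$. Together with (8), this gives
$$
a_{n+1}\le a_n+2\gamma_n\,\mathbb E\langle\theta_n-\theta^\star,F(\theta_n)-F(\theta^\star)\rangle+\gamma_n^2S^2.\tag{17}
$$
Insert (15) and (16), take $\gamma_n=\gamma$, and sum over $n<N$:
$$
\frac cN\sum_{n<N}\mathbb E\,W_2^2(q_{\theta_n},q_{\theta^\star})\le\frac{D^2}{2\gamma N}+\frac{\gamma S^2}2+hG^2D^2.
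$$
The choice $\gamma=D/(S\sqrt N)$ gives (i).

*Step 4: Proof of (ii).* By (15), the right side of (16) is at most $-\lambda|\theta-\theta'|^2$. With $M=S^2/\lambda^2$, inequality (17) becomes
$$
a_{n+1}\le\frac{n-1}{n+1}\,a_n+\frac M{(n+1)^2}.
$$
Thus $a_1\le M$, and induction gives $a_n\le M/n$. The Wasserstein bound follows from (15).

For the last assertion of (ii), let $h=0$ and suppose $\mu_-=0$. By continuity and compactness, $\mathbb E|V_\tau|^2=0$ for some $\theta\in\Theta$ and unit vector $u$. An admissible density is positive on an initial interval, so $V$ vanishes on that interval almost surely. Hence $\nabla f_u(X_0)=\dot V_0=0$ almost surely. If $p_{\rm init}$ has full support, then $f_u$ is constant.

*Step 5: Proof of (iii).* For any $\theta\in\Theta$, (15), (16) and (8) give
$$
c\,W_2^2(q_\theta,q_{\theta^\star})\le\langle\theta-\theta^\star,F(\theta^\star)-F(\theta)\rangle+hG^2D^2\le D|F(\theta)|+hG^2D^2.
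$$
The triangle inequality for $W_2$ completes the proof. ∎
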